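# A Sharp Rank Law for the Convergence of Low-Rank Weight and Representation Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

General convergence rates for low-rank adaptation (LoRA) and representation fine-tuning (ReFT) control the gradient with respect to the low-rank factors. That gradient can vanish while full fine-tuning would still make rapid progress. We determine, up to constants, how small the *full* gradient can be guaranteed to become under unmodified small-step SGD from the standard initialization. For smooth nonconvex losses, the worst-case squared norm is of order

$$\min\Big\{\rho^2,\ \frac{\rho^2}{r}+\Big(\frac{\rho^2D^4}{r\sigma^8}\Big)^{1/3}\Big\}.$$

Here $r$ is the rank, $\sigma$ is the initialization scale and $D$ is the initial loss gap. The constant $\rho$ is the root mean square norm of the representations entering the adapter, times the Lipschitz constant of the loss above it. The upper bound does not depend on the model width or the dataset size, and it assumes neither bounded factors nor a linearized network. The matching lower bound holds at every iteration. Consequently, the optimal error $1/r$ is attained exactly when the LoRA multiplier is at least of order $r^{-1/2}$. The original multiplier $1/r$ has worst-case error of order $r^{-1/3}$.

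## 1. Introduction

LoRA [11] adds a trainable product $BA$ to a frozen weight matrix, and ReFT [23] applies such a product to a hidden representation. Jiang et al. [13] treated the two as one algorithm, model efficient fine-tuning (MeFT), and asked how its convergence error depends on the rank. Assuming that the factors stay bounded, they obtained the rate $O(r^{1/4}/\sqrt T)$. Later work removed the boundedness assumption [20, 22].

These results measure the gradient with respect to $(B,A)$. As Lou et al. [17] point out, this does not establish an optimality condition for the original problem. For example, $(B,A)=(0,0)$ is stationary for every loss. Such bounds also show no benefit from increasing the rank. We therefore ask how close rank-$r$ training comes to a stationary point of full fine-tuning.

The answer comes from the representation side of the unification in [13]. An adapter acts on hidden vectors, so the rows of the full gradient are combinations of those vectors. A random factor $A_0$ captures their dominant directions. The difficulty is that $A$ is trained and may lose these directions. We find how long this takes in the worst case, which determines the error.

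**Contributions.** a) We prove that plain SGD on both factors reaches an approximate stationary point of the full problem, at every initialization scale. The error is controlled by the spectral tail of the representation covariance (Theorem 2). b) We prove a matching worst-case lower bound, using a fixed smooth loss on which gradient descent erases a direction that it later needs (Theorem 3). c) We deduce the exact worst-case rank exponent for every power-law LoRA multiplier. Related work and all proofs are in the Appendix.

## 2. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive absolute constants.

**LoRA.** A frozen matrix $W_{\rm pre}\in\mathbb R^{d\times k}$ is replaced by $W_{\rm pre}+BA$, with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$. We use the standard initialization

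$$B_0=0,\qquad (A_0)_{ij}\ \text{independent }\mathcal N(0,\sigma^2/r). \tag{1}$$

Thus $\mathbb E\|A_0x\|^2=\sigma^2\|x\|^2$.

Implementations often use the update $\gamma BA$, with initial entries of variance $s_0^2$. Multiplying both factors by $\sqrt\gamma$ and the step size by $\gamma$ reduces this to (1), with

$$\sigma^2=\gamma r s_0^2. \tag{2}$$

**ReFT.** The DiReFT intervention is $h\mapsto h+U_2^\top(U_1h+b)$. With $B=U_2^\top$ and $A=[U_1\ \ b]$, it equals $h+BA\binom h1$. Appending a constant coordinate therefore handles the bias exactly. We initialize it by (1).

**Problem formulation.** Let $f(W)$ be the loss when $BA$ is replaced by an unrestricted matrix $W\in\mathbb R^{d\times k}$. For LoRA, minimizing $f$ is full fine-tuning of the adapted matrix. For ReFT, it is the search over all affine interventions. We assume that $f$ is continuously differentiable and that $f(0)-\inf f\le D$, where $D>0$. Our error measure is $\|\nabla f(B_tA_t)\|^2$.

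The main example is

$$f(W)=\mathbb E_s\,\ell_s(WX_s),\qquad C_X=\mathbb E_s\,X_sX_s^\top. \tag{3}$$

The columns of $X_s$ are the representations entering the adapter on sample $s$. The function $\ell_s$ contains the whole frozen network above the adapter, together with the final loss. It need not be convex.

## 3. The Rank Law for Model Efficient Fine-tuning

We analyze the algorithm of [13] without changes.

> **Algorithm 1: MeFT**
>
> **Input:** rank $r$, scale $\sigma$, step size $\alpha$, horizon $T$.
>
> Draw $(B_0,A_0)$ from (1). For $t=0,\dots,T-1$:
> 1. Let $g_t$ be a stochastic gradient of $f$ at $W_t=B_tA_t$.
> 2. Set $B_{t+1}=B_t-\alpha g_tA_t^\top$ and $A_{t+1}=A_t-\alpha B_t^\top g_t$.

Our assumptions involve three fixed positive semidefinite $k\times k$ matrices $H,\Sigma,N$.

**Assumption 1** *For all $W,\Delta$, we have $f(W+\Delta)\le f(W)+\langle\nabla f(W),\Delta\rangle+\frac12\|\Delta H^{1/2}\|^2$.*

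**Assumption 2** *For all $W,\Delta$, we have $|f(W+\Delta)-f(W)|\le\|\Delta\Sigma^{1/2}\|$, where $\operatorname{tr}\Sigma\le\rho^2$.*

**Assumption 3** *Conditionally on the past, $\xi_t=g_t-\nabla f(W_t)$ satisfies $\mathbb E\xi_t=0$ and $\mathbb E\,\xi_t^\top\xi_t\preceq N$, where $\operatorname{tr}N\le\zeta^2$.*

These are smoothness, bounded gradients and bounded variance, measured on the representations. Suppose each $\ell_s$ in (3) is $G_0$-Lipschitz with an $L_0$-Lipschitz gradient, and a mini-batch has $n_b$ independent samples. Then the assumptions hold with

$$H=L_0C_X,\qquad \Sigma=G_0^2C_X,\qquad N=G_0^2C_X/n_b.$$

Indeed, $\mathbb E\|\Delta X_s\|^2=\|\Delta C_X^{1/2}\|^2$, and a sample gradient $g=\nabla\ell_s\,X_s^\top$ satisfies $g^\top g\preceq G_0^2X_sX_s^\top$. Also, any $f$ with an $L$-Lipschitz gradient satisfies Assumption 1 with $H=LI$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, extended by zeros, and let $m=\min\{k,\lfloor r/4\rfloor\}$. Let $P$ project onto the top $m$ eigenvectors, and put $Q=I-P$. Define

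$$\delta^2=\lambda_{m+1}+\frac1r\sum_{j>m}\lambda_j\le\frac{5\rho^2}{r},\qquad L_r=\|H\|_{\rm op}+\frac{\operatorname{tr}H}{r}. \tag{4}$$

The first result converts a factor gradient into a full gradient.

**Lemma 1** *Let Assumption 2 hold. There is an event $\mathcal E$ for $A_0$, of probability at least $1-5e^{-r/32}$, on which the following is true. If $(B,A)$ and $E=A-A_0$ satisfy*

$$\|EQ\|_{\rm op}\le\frac{\sigma}{10},\qquad \|EQA_0^\top\|_{\rm op}\le\frac{\sigma^2}{100},\qquad \|AA^\top-B^\top B-A_0A_0^\top\|_{\rm op}\le\frac{\sigma^2}{100}, \tag{5}$$

*then*

$$\|\nabla f(BA)\|^2\le\frac{90}{\sigma^2}\|\nabla f(BA)A^\top\|^2+400\,\delta^2.$$

The lemma does not require $EP$ or $B$ to be small. In the dominant directions, the factors may move by far more than their initial scale. The last quantity in (5) is identically zero under gradient flow.

**Theorem 2** *Let Assumptions 1 to 3 hold. Given $\varepsilon>0$ and $p\in(0,1)$, put*

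$$\bar D=\frac Dp,\qquad K=1+\frac{\bar D}{\sigma^2\varepsilon},\qquad \hat L=L_rK^2+\frac{\rho}{\sigma^2}+\frac{\bar D}{\sigma^4}.$$

*Suppose that, for a sufficiently large absolute constant $C$,*

$$\varepsilon\ge C\delta K^2,\qquad T\ge C\,\frac{\hat L\bar D}{\varepsilon^2}\Big(1+\frac{K^2\zeta^2}{p\,\varepsilon^2}\Big). \tag{6}$$

*Run Algorithm 1 with $\alpha=2160\bar D/(\sigma^2\varepsilon^2T)$. Then, with probability at least $1-p-5e^{-r/32}$,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(W_t)\|^2\le\varepsilon^2.$$

Since $K^2\le2+2\bar D^2/(\sigma^4\varepsilon^2)$, the first condition in (6) holds once $\varepsilon^2$ exceeds a constant multiple of

$$\delta^2+\big(\delta^2\bar D^4/\sigma^8\big)^{1/3}. \tag{7}$$

We always have $\|\nabla f\|\le\rho$. By (4), for fixed $p$, Algorithm 1 therefore reaches error $O(\mathcal F)$, where

$$\mathcal F=\min\Big\{\rho^2,\ \frac{\rho^2}{r}+\Big(\frac{\rho^2D^4}{r\sigma^8}\Big)^{1/3}\Big\}.$$

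This expression is sharp in all four parameters.

**Theorem 3** *Let $r\ge1$, let $\sigma,D,\rho>0$, and let $L\ge\rho/\sigma^2+\rho^2/(rD)$. There are a dimension $k$, a loss $f:\mathbb R^{k\times k}\to\mathbb R$ and a number $\alpha_0>0$ with the following properties.*

1. *The gradient of $f$ is $L$-Lipschitz, $f(0)-\inf f\le D$, and Assumption 2 holds.*
2. *For each $\alpha\in(0,\alpha_0]$, Algorithm 1 with exact gradients satisfies, with probability at least $0.9$,*
$$\inf_{t\ge0}\|\nabla f(W_t)\|^2\ge c\,\mathcal F.$$

The loss is chosen before $A_0$ is drawn. The term $\rho^2/r$ is an approximation barrier that applies to every rank-$r$ update. The cube-root term is caused by the training dynamics.

**Convergence rate.** Fix $p$, let $\varepsilon\le\rho$, and take $\sigma^2\ge\max\{\bar D/\varepsilon,\rho/L_r\}$. Then $K\le2$ and $\hat L\le6L_r$. An $\varepsilon$-stationary point of the full problem is reached with

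$$r=O\Big(\frac{\rho^2}{\varepsilon^2}\Big),\qquad T=O\Big(\frac{L_rD}{\varepsilon^2}+\frac{L_rD\zeta^2}{\varepsilon^4}\Big).$$

This rank is optimal. The iteration count is that of full-parameter SGD [8], with $L_r$ as the smoothness constant. If $f$ also satisfies $\|\nabla f\|^2\ge2\mu(f-\inf f)$, the best iterate is within $\varepsilon^2/(2\mu)$ of the optimal full fine-tuning loss.

**Choice of multiplier.** Fix $\rho,D,s_0$ and take $\gamma=r^{-a}$ in (2). The two theorems give the following worst-case errors as $r\to\infty$.

| Multiplier $r^{-a}$ | Squared full gradient |
|---|---|
| $a\le1/2$ | $\Theta(r^{-1})$ |
| $1/2\le a\le5/4$ | $\Theta(r^{-(5-4a)/3})$ |
| $a\ge5/4$ | $\Theta(1)$ |

The rank-stabilized choice $a=1/2$ of [14] lies exactly at the threshold for optimality. The choice $a=1$ of [11] gives $\Theta(r^{-1/3})$.

**Weights vs. representations.** Each method is governed by the spectrum of the vectors that it reads. If $\lambda_j=\Theta(j^{-q})$ with $q>1$, then (7) is $O(r^{-q})$ for sufficiently large $\sigma$. Appendix A.5 shows that this order is optimal for such spectra. If $\operatorname{rank}\Sigma\le r/4$, then $\delta=0$, and every accuracy is reachable at every initialization scale.

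**Scope.** Theorem 2 extends to several adapters (Appendix A.4). The calculation following Assumption 3 verifies the assumptions when the adapters' inputs are frozen. When one adapter changes the input of another, they are additional hypotheses. Theorem 3 uses a constructed loss in high dimension and small steps, so it describes the worst case and not typical tasks. Adaptive optimizers are not covered, and the constants are not optimized.

## Appendix A. Additional Analysis

### A.1. Methodology comparison

| Work | Setting | Guarantee | Role of the rank |
|---|---|---|---|
| [13] | Nonconvex, bounded factors, SGD | Small factor gradient | Bound grows as $r^{1/4}$ |
| [20, 22] | Nonconvex, GD or normalized stochastic methods | Small factor gradient | No explicit benefit |
| [12] | Linearized network, weight decay | No spurious local minima | $r\gtrsim\sqrt{\text{sample size}}$ |
| [24] | Polyak–Łojasiewicz (PL), flow or GD | Global minimum | $r\ge\min\{d,k\}$ |
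| This work | Nonconvex, Assumptions 1–3, SGD | Small full gradient | Sharp error $\mathcal F$ |

### A.2. Related Works

**Convergence of LoRA.** For the factor gradient, Wang et al. [22] obtain complexity $O(\varepsilon^{-4})$ for gradient descent, $O(\varepsilon^{-8})$ for normalized momentum SGD, and $O(\varepsilon^{-6})$ with variance reduction. They do not assume a Lipschitz loss, so their hypotheses are weaker than ours in this respect. Like them, we control the factors by applying Cauchy–Schwarz to the accumulated descent.

The landscape results [12, 15] describe second-order stationary points, under linearization or restricted strong convexity. They connect these points to training through saddle-avoidance theorems such as [16]. The works [4, 21] analyze the dynamics for particular losses. Malladi et al. [18] compare LoRA with full fine-tuning in the kernel regime, using the Johnson–Lindenstrauss lemma. Their view of $A_0$ as a random sketch is our starting point.

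**Conservation laws.** Conservation of $AA^\top-B^\top B$ under gradient flow is classical [1, 6], and [19, 24] derive convergence rates from conserved imbalance. The closest result to Theorem 2 is that of Zhang and Peyré [24], who also control the conservation error of discrete steps. Their condition forces $r\ge\min\{d,k\}$. For squared loss, Du and Hu [5] use a width that scales with the rank of the data. Lemma 1 applies conservation on a dominant subspace that is not invariant under training, which allows much smaller ranks.

**Other techniques.** Splitting a Gaussian sketch into a spectral head and tail is standard [9, 10]. Hard losses that release coordinates in stages appear in [2, 7]. The approximation barrier in A.5 is an Eckart–Young argument similar to the example in [17]. The new ingredient of our lower bound is the use of many weak coordinates to reverse the imbalance of one strong coordinate.

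### A.3. Proof for Lemma 1

Define $\mathcal E$ by the five conditions

$$\begin{gathered}
\|A_0x\|\ge\tfrac\sigma4\|x\|\quad\text{for all }x\in\operatorname{range}P,\\
\|A_0Q\Sigma^{1/2}\|_{\rm op}\le2\sigma\delta,\qquad \|A_0H^{1/2}\|_{\rm op}\le2\sigma\sqrt{L_r},\\
\|A_0N^{1/2}\|^2\le2\sigma^2\zeta^2,\qquad \|A_0QN^{1/2}\|^2\le2\sigma^2\zeta^2.
\end{gathered} \tag{8}$$

We use three standard Gaussian bounds, each of which fails with probability at most $e^{-u^2/2}$. An $r\times m$ standard Gaussian matrix has least singular value at least $\sqrt r-\sqrt m-u$ [3, Theorem II.13]. For a standard Gaussian matrix $\Gamma$ with $r$ rows and a fixed matrix $M$,

$$\|\Gamma M\|_{\rm op}\le(\sqrt r+u)\|M\|_{\rm op}+\|M\|,\qquad \|\Gamma M\|\le\sqrt r\|M\|+u\|M\|_{\rm op}$$

[9, Propositions 10.1 and 10.3]. Taking $u=\sqrt r/4$ gives $\Pr(\mathcal E)\ge1-5e^{-r/32}$.

Let $G=\nabla f(W)$ for any $W$. Assumption 2 gives $\langle GZ,Y\rangle\le\|YZ^\top\Sigma^{1/2}\|$ for all $Y,Z$. Hence $\|GZ\|\le\|\Sigma^{1/2}Z\|_{\rm op}$. On $\mathcal E$, it follows that

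$$\|GQ\|\le\delta,\qquad \|GQA_0^\top\|\le2\sigma\delta. \tag{9}$$

If $m=0$, the first inequality proves the lemma. Otherwise, put $Z=AA^\top-B^\top B-A_0A_0^\top$. Subtracting $AQA^\top$ from $AA^\top$ gives

$$APA^\top=A_0PA_0^\top+B^\top B+Z-EQA_0^\top-A_0QE^\top-EQE^\top.$$

The possibly large term $B^\top B$ is positive semidefinite. By (5),

$$APA^\top\succeq A_0PA_0^\top-0.04\sigma^2I.$$

The $m$-th largest eigenvalue of the right side is at least $(1/16-0.04)\sigma^2=(0.15\sigma)^2$. Thus $\|Ax\|\ge0.15\sigma\|x\|$ on the $m$-dimensional range of $P$. Using (5) and (9),

$$\|GA^\top\|\ge\|GPA^\top\|-\|GQA_0^\top\|-\|GQE^\top\|\ge0.15\sigma\|GP\|-2.1\sigma\delta.$$

Therefore $\|GP\|\le\frac{20}{3\sigma}\|GA^\top\|+14\delta$. Squaring and adding $\|GQ\|^2\le\delta^2$ proves the lemma. ∎

### A.4. Proof for Theorem 2

Fix an initialization in $\mathcal E$. Write $v_t=(B_t,A_t)$, $F(B,A)=f(BA)$, $E_t=A_t-A_0$ and $G_t=\nabla f(W_t)$. The update is $v_{t+1}=v_t-\alpha(u_t+n_t)$, where

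$$u_t=\nabla F(v_t)=(G_tA_t^\top,\ B_t^\top G_t),\qquad n_t=(\xi_tA_t^\top,\ B_t^\top\xi_t).$$

Set

$$\tau=\alpha T=\frac{2160\bar D}{\sigma^2\varepsilon^2},\qquad R=161\sigma K,\qquad S=\sigma^2+R^2,\qquad \Lambda=10^6\sigma^2\hat L.$$

Then $\Lambda\ge5L_rS+\rho$ and $\bar D/\Lambda\le10^{-6}\sigma^2$. For sufficiently large $C$, the conditions (6) give

$$\alpha\Lambda\le1,\qquad 4\Lambda\alpha\tau\zeta^2S\le D,\qquad \tau R\delta\le\sigma/250. \tag{10}$$

Let $\nu$ be the first $t\le T$ with $\|v_t-v_0\|>R$, or $T$ if there is none.

**Step 1: descent before time $\nu$.** Suppose $\|v-v_0\|\le R$, and let $\Delta v=(\Delta B,\Delta A)$ have any size. The product $BA$ changes by $\Delta_1+\Delta B\Delta A$, where $\Delta_1=\Delta B\,A+B\,\Delta A$. By (8),

$$\|\Delta_1H^{1/2}\|\le\sqrt{L_r}\big((2\sigma+\|E\|)\|\Delta B\|+\|B\|\|\Delta A\|\big)\le\sqrt{L_r}\,(2\sigma+R)\|\Delta v\|.$$

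Note that $(2\sigma+R)^2\le5S$. Apply Assumption 1 to $\Delta_1$. By Assumption 2, the remaining increment $\Delta B\Delta A$ changes $f$ by at most $\frac\rho2\|\Delta v\|^2$. Hence

$$F(v+\Delta v)\le F(v)+\langle\nabla F(v),\Delta v\rangle+\tfrac\Lambda2\|\Delta v\|^2.$$

Let $\mathbb E_t$ denote expectation given the past. On $\{t<\nu\}$, Assumption 3 and (8) yield

$$\mathbb E_t\|n_t\|^2\le\|A_tN^{1/2}\|^2+\zeta^2\|B_t\|^2\le\zeta^2\big(4\sigma^2+2\|E_t\|^2+\|B_t\|^2\big)\le4\zeta^2S.$$

On the same event, therefore,

$$\mathbb E_tF(v_{t+1})\le F(v_t)-\tfrac\alpha2\|u_t\|^2+2\Lambda\alpha^2\zeta^2S.$$

Define $U=\alpha\sum_{t<\nu}\|u_t\|^2$ and $Y=\alpha^2\sum_{t<\nu}\|n_t\|^2$. Summing and using (10), we obtain

$$\mathbb EU\le3D,\qquad \mathbb EY\le D/\Lambda.$$

**Step 2: the accumulated noise.** Consider the martingales

$$M_t=\alpha\sum_{j<t\wedge\nu}n_j,\qquad M'_t=\alpha\sum_{j<t\wedge\nu}B_j^\top\xi_jQA_0^\top.$$

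We have $\mathbb E\|M_T\|^2=\mathbb EY\le D/\Lambda$. The last condition of (8) gives

$$\mathbb E\|M'_T\|^2\le2\alpha\tau R^2\sigma^2\zeta^2\le\sigma^2D/\Lambda.$$

Apply Markov's inequality to $U,Y$ and Doob's maximal inequality to $M,M'$, each with failure probability $p/4$. With probability at least $1-p$,

$$U\le12\bar D,\qquad Y\le\frac{4\bar D}{\Lambda},\qquad \max_t\|M_t\|\le\frac{\sigma}{500},\qquad \max_t\|M'_t\|\le\frac{\sigma^2}{500}.$$

We work on this event from now on. By Cauchy–Schwarz,

$$\|v_\nu-v_0\|\le\sqrt{\tau U}+\frac{\sigma}{500}\le\frac{161\bar D}{\sigma\varepsilon}+\frac{\sigma}{500}<R.$$

Thus $\nu=T$.

**Step 3: verification of (5).** Since $E_t=-\alpha\sum_{j<t}B_j^\top(G_j+\xi_j)$, inequalities (9) and (10) give

$$\|E_tQ\|\le\tau R\delta+\frac{\sigma}{500}\le\frac{\sigma}{10},\qquad \|E_tQA_0^\top\|\le2\sigma\tau R\delta+\frac{\sigma^2}{500}\le\frac{\sigma^2}{100}.$$

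In each step, $\Delta A\,A_t^\top=-\alpha B_t^\top g_tA_t^\top=B_t^\top\Delta B$. The first-order terms therefore cancel, and $AA^\top-B^\top B$ changes by exactly $\Delta A\Delta A^\top-\Delta B^\top\Delta B$. Its accumulated change has operator norm at most

$$\sum_{t<T}\|v_{t+1}-v_t\|^2\le2\alpha U+2Y\le\frac{32\bar D}{\Lambda}\le\frac{\sigma^2}{100}.$$

**Step 4: conclusion.** Lemma 1 now applies to every iterate. Since $\|G_tA_t^\top\|\le\|u_t\|$,

$$\frac1T\sum_{t<T}\|G_t\|^2\le\frac{90U}{\sigma^2\tau}+400\delta^2\le\frac{\varepsilon^2}{2}+400\delta^2\le\varepsilon^2.\qquad∎$$

**Several adapters.** For $J$ adapters of rank $r$, regard $W,B,A,g$ as block diagonal. Suppose the assumptions hold with block diagonal $H,\Sigma,N$. Choose $P$ blockwise, and let $\delta$ and $L_r$ be the maxima of their blockwise values. Then (8) holds with probability at least $1-5Je^{-r/32}$. Both proofs apply unchanged, with $m=\operatorname{rank}P$.

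### A.5. Proof for Theorem 3

The main construction is the following normalized statement, proved in A.6.

**Proposition 4** *There are absolute constants $r_0,C$ with the following property. For all $r\ge r_0$ and $R\ge1$, there is a loss $f$ on square matrices such that:*

- *$\nabla f$ is $C$-Lipschitz and $f(0)-\inf f\le CR$;*
- *Assumption 2 holds with $\operatorname{tr}\Sigma\le C(1+r/R^4)$;*
- *for $\sigma=1$ and each sufficiently small step size, Algorithm 1 with exact gradients satisfies $\inf_{t\ge0}\|\nabla f(W_t)\|^2\ge1/2$ with probability at least $0.9$.*

**Case 1: $r\ge r_0$ and $D\sqrt r\ge\rho\sigma^2$.** For a small absolute constant $c_1$, set

$$R=\min\Big\{\Big(\frac{D\sqrt r}{\rho\sigma^2}\Big)^{1/3},\ r^{1/4}\Big\}\ge1,\qquad \varepsilon=\frac{c_1\rho R^2}{\sqrt r}.$$

Take $f$ from Proposition 4 and use the loss $\varepsilon\sigma^2f(W/\sigma^2)$. Its iterates, divided by $\sigma$, are the normalized iterates with step size $\alpha\varepsilon$. For small $c_1$, its smoothness constant, gap and trace satisfy

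$$C\varepsilon/\sigma^2\le L,\qquad C\varepsilon\sigma^2R\le D,\qquad C\varepsilon^2(1+r/R^4)\le\rho^2.$$

Its squared gradient stays above

$$\frac{\varepsilon^2}{2}=\frac{c_1^2}{2}\min\Big\{\Big(\frac{\rho^2D^4}{r\sigma^8}\Big)^{1/3},\ \rho^2\Big\}.$$

In this case the cube root is at least $\rho^2/r$, so the right side is at least $c_1^2\mathcal F/4$.

**Case 2: all other parameters.** Here $\mathcal F\le\max\{2,r_0\}\rho^2/r$. We give a construction for any $\Sigma$ with $\lambda_{2r}>0$.

Let $\Pi$ project onto the top $2r$ eigenvectors of $\Sigma$, and put $\varepsilon^2=\lambda_{2r}$. Define

$$f(W)=\phi\Big(\Big\|W\Pi-\frac{\varepsilon}{L\sqrt r}\Pi\Big\|\Big),\qquad \phi(u)=\int_0^u\min\{Lz,\varepsilon\}\,dz.$$

This Huber loss has an $L$-Lipschitz gradient and gap at most $\sqrt2\,\varepsilon^2/L$. It satisfies Assumption 2 because $\varepsilon\|\Delta\Pi\|\le\|\Delta\Sigma^{1/2}\|$. If $\operatorname{rank}W\le r$, the Eckart–Young theorem shows that the argument of $\phi$ is at least $\varepsilon/L$. Hence $\|\nabla f(W)\|^2=\lambda_{2r}$ at every such $W$.

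Taking $\Sigma=\frac{\rho^2}{2r}I_{2r}$ gives gap at most $D$ and squared gradient $\rho^2/(2r)$. ∎

### A.6. Proof for Proposition 4

The loss is $f_1+f_2+f_3$. The term $f_1$ keeps the gradient large for a time of order $R$. During that time, $f_2$ makes the fourth column of $A$ nearly vanish. The term $f_3$ then places a unit gradient in that column, in a way that neither factor detects. Notation in this section is local.

**Step 1: the first two terms.** Fix a smooth even function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi_\ell(u)=\int_0^u\theta(z/\ell)\,dz$. Thus $\psi_\ell(u)=u$ for $|u|\le\ell$, and $|\psi_\ell|\le2\ell$. Fix also a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Let $k=r+5+n$, where $n$ will be chosen last. Put

$$\mathcal J=\{6,\dots,r+5\},\qquad \mathcal T=\{r+6,\dots,k\},\qquad \eta=\sqrt{r/n}.$$

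We use the coordinates

$$x=W_{11},\quad h=W_{22},\quad s=W_{33},\quad w=W_{44},\quad \beta=\eta^2\|W_{4,\mathcal T}\|^2.$$

The coordinate $s$ acts as a clock, with switches

$$\Psi_1=\Psi(s/R-14),\qquad \Psi_2=\Psi(s/R-45),\qquad \Psi_3=\Psi(s/R-46).$$

Define

$$U=\int_w^\infty\frac{\theta(u/R^2)}{(1+u^2)^{1/4}}\,du+\frac{12R^2-\psi_{6R^2}(\beta)}{R^3}+\frac1r\sum_{j\in\mathcal J}\big(2-\psi_1(W_{jj})\big),$$

$$V=\int_0^w\frac{u\,\theta(u/(13R^2))}{(1+u^2)^{3/4}}\,du.$$

Then $0\le U\le CR$ and $0\le V\le11R$. With $\ell=10^4R$, set

$$f_1=-\psi_\ell(h)+2\psi_2(x-\sin h)^2,$$

$$f_2=-\int_0^s\frac{\theta(u/(48R))}{\sqrt{1+u^2}}\,du+(1-\Psi_1)U+\Psi_1\big((1-\Psi_2)V-11R\big).$$

The last two terms of $f_2$ have nonpositive $s$-derivative. That derivative vanishes outside the switching intervals $(14R,15R)$ and $(45R,46R)$. For $s\ge46R$, the function $f_2$ depends only on $s$.

**Step 2: gradient flow for $f_1+f_2$.** Let $b_i\in\mathbb R^r$ be row $i$ of $B$ and $a_i\in\mathbb R^r$ be column $i$ of $A$. For $i\in\{1,2,3\}\cup\mathcal J$, let $q_i$ be the partial derivative of the loss in $W_{ii}$. The flow satisfies $\dot a_i=-q_ib_i$ and $\dot b_i=-q_ia_i$. Writing $\varphi_i=-\int_0^tq_i$, we get

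$$a_i=a_i(0)\cosh\varphi_i,\qquad b_i=a_i(0)\sinh\varphi_i,\qquad \dot W_{ii}=-q_i\sqrt{\|a_i(0)\|^4+4W_{ii}^2}. \tag{11}$$

Let $A_{\mathcal T}$ consist of the columns of $A$ in $\mathcal T$, and put $M=\eta^2A_{\mathcal T}A_{\mathcal T}^\top$. Then $\beta=b_4^\top Mb_4$. With $q=\partial_wf_2$ and $\gamma=-2\partial_\beta f_2\ge0$, the remaining equations are

$$\dot a_4=-qb_4,\qquad \dot b_4=-qa_4+\gamma Mb_4,\qquad \dot M=\gamma\eta^2\big(b_4b_4^\top M+Mb_4b_4^\top\big). \tag{12}$$

This is a closed smooth system whose dimension does not depend on $n$. As $n\to\infty$, we have $\eta\to0$ and $M(0)\to I_r$ in probability. Steps 3 and 4 analyze the **limit system**, in which $\eta=0$ and $M\equiv I_r$. Its solutions are global because $q_i,q,\gamma$ are bounded.

Choose a compact set $\mathcal K$ of initial values of $(a_1,\dots,a_4,A_{\mathcal J})$ on which $\|a_i\|^2\in[1/2,2]$ for $i\le4$ and $A_{\mathcal J}$ is invertible. For a sufficiently large absolute $r_0$, we can arrange $\Pr(\mathcal K)\ge0.95$. We consider initial values in $\mathcal K$ and put $t_*=96R$.

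**Step 3: $h$ moves slowly.** The pairs $i=1,2$ follow the gradient flow of $f_1$ alone. Hence $f_1\le0$, which forces $h\ge0$. The sign of $\partial_xf_1$ keeps $x$ in $[-1,1]$. While $h\le\ell$,

$$\partial_xf_1=4(x-\sin h),\qquad \partial_hf_1=-1-4(x-\sin h)\cos h.$$

By (11), $|\dot x|\le16\sqrt2$.

When $h$ first reaches $\pi/4+j\pi\le\ell$, we have $\dot h\ge0$ and hence $\partial_hf_1\le0$. This inequality reads $(-1)^jx\ge1/(2\sqrt2)$. Between consecutive such times, $x$ travels at least $1/\sqrt2$, which takes time at least $1/32$. Therefore

$$0\le h(t)\le\pi/4+\pi(32t_*+1)<9700R\qquad(0\le t\le t_*). \tag{13}$$

**Step 4: the fourth column is erased.** By (11), $\dot s\ge1/2$ while $s\le48R$, and $0\le\dot s\le2$ outside the switching intervals. It follows that:

- $s\le14R$ during the time interval $[0,7R]$;
- $s$ spends time at least $15R$ in $[15R,45R]$;
- $s(t_*)\ge48R$.

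In the limit system, $a_4=ae$ and $b_4=be$ for scalars $a,b$, where $e=a_4(0)/\|a_4(0)\|$. Put $\iota=a^2-b^2$ and $\mu=a^2+b^2=\sqrt{\iota^2+4w^2}$. Then

$$w=ab,\qquad \beta=b^2=\frac{\mu-\iota}{2},\qquad \dot w=-q\mu+\gamma w,\qquad \dot\iota=-2\gamma b^2.$$

In particular, $\iota$ is nonincreasing and at most $2$.

*We always have $0\le w\le13R^2$.* If $w\le0$, then $q\le0$ and $\dot w\ge\gamma w$, so $w$ cannot become negative. If $w>13R^2$, then $w^2=(b^2+\iota)b^2\le(b^2+1)^2$ gives $b^2>12R^2$. In that case $\gamma=0$ and $q\ge0$, so $\dot w\le0$.

*The imbalance reverses: $\iota(7R)\le-1$.* On $[0,7R]$ we have $\Psi_1=0$ and $q\le0$. Thus $a$ and $b$ are nonnegative and nondecreasing, and

$$\mu\ge\max\{1/2,2w\}\ge\tfrac25(1+w).$$

While $w\le R^2$, this gives $\dot w\ge\frac25\sqrt{1+w}$. Hence $w\ge R^2$ on $[5R,7R]$.

Suppose that $\iota(7R)>-1$. Then $b^2\le w+1$ on $[0,7R]$. If $w$ reaches $2R^2$, then $q=0$ for the rest of this interval. From that moment $a$ is constant, so $b^2$ gains exactly what $\iota$ loses, which is less than $3$. In either case $b^2\le2R^2+4\le6R^2$. Therefore $\gamma=2R^{-3}$ throughout $[0,7R]$.

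On $[5R,7R]$, the bounds $\iota\le2$ and $w\ge R^2\ge1$ give $b^2\ge\sqrt{1+w^2}-1\ge0.4R^2$. So $\iota$ falls by at least

$$2R\cdot4R^{-3}\cdot0.4R^2=3.2.$$

This contradicts $\iota(0)\le2$ and $\iota(7R)>-1$.

*The product returns to nearly zero.* While $s\in[15R,45R]$, we have $\gamma=0$, $q=w(1+w^2)^{-3/4}$ and $\mu\ge\sqrt{1+w^2}$. Thus

$$\dot w\le-w(1+w^2)^{-1/4}\le-0.8\min\{w,\sqrt w\}.$$

Starting from at most $13R^2$, the value $w$ is at most $1$ after time $10R$. It is at most $e^{-4R}$ after a further time $5R$. It does not increase later, since $\gamma=0$ and $q\ge0$ for $s\ge15R$. Because $b^2\ge-\iota\ge1$, we conclude that

$$\|a_4(t_*)\|=w/|b|\le e^{-4R}<R^{-2}. \tag{14}$$

Finally, for $j\in\mathcal J$ we have $q_j\le0$ and $q_j(0)<0$. By (11), the $r\times r$ matrix $B_{\mathcal J}(t_*)$ formed by these rows is invertible.

**Step 5: the third term.** Introduce the coordinates

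$$y=W_{\mathcal J,4},\qquad X=\eta W_{\mathcal J,\mathcal T},\qquad z=\eta W_{5,\mathcal T}^\top.$$

For $W=BA$, we have $y=B_{\mathcal J}a_4$ and $XX^\top=B_{\mathcal J}MB_{\mathcal J}^\top$. These formulas also define $(XX^\top,y)$ in the limit system. By (14), its values at time $t_*$, over all initial values in $\mathcal K$, form a compact subset of the open set

$$\mathcal O=\{(S,y):\ S\succ0,\ y^\top S^{-1}y<R^{-4}\}.$$

Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $\mathcal O$, equal to $1$ on an open neighborhood $\mathcal O'$ of that subset. Define

$$\Phi(X,y)=\chi(XX^\top,y)\,X^\top(XX^\top)^{-1}y,$$

extended by zero. Then $\|\Phi\|\le R^{-2}$.

The map $\Phi$ is $X^\top$ times a fixed smooth function of $(XX^\top,y)$, and $\|X\|^2=\operatorname{tr}XX^\top$ is bounded on its support. Its first two derivatives are therefore bounded by a constant $C_\chi$ that does not depend on $n$. Put $\omega=R^{-2}/(1+C_\chi)$, and define

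$$f_3=\Psi_3\cdot\Big(\psi_1(W_{54})-\theta\big(\|z\|^2/\omega^2\big)\,\langle z,\Phi(X,y)\rangle\Big),\qquad f=f_1+f_2+f_3.$$

**Step 6: the assumptions hold.** The definitions give $|f|\le CR$. Regard $f$ as a function of the *scaled* variables $\eta W_{\cdot,\mathcal T}$ and the remaining *unscaled* entries of $W$.

The map $z\mapsto\theta(\|z\|^2/\omega^2)z$ has norm at most $2\omega$. Its first derivative is bounded by $C$, and its second by $C/\omega$. Also $\omega C_\chi\le R^{-2}$, and the first two derivatives of each $\Psi_i$ are $O(R^{-1})$ and $O(R^{-2})$. The $\beta$-term of $U$ has gradient at most $2\sqrt{12}\,R^{-2}$ in the scaled variables. Differentiating $f$ therefore gives the following bounds.

- The gradient in columns $1,\dots,5$ has norm at most $C$.
- The gradient in the columns $\mathcal J$ has norm at most $r^{-1/2}$.
- The gradient in the scaled variables has norm at most $CR^{-2}$.
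- The Hessian block in the unscaled variables has operator norm at most $C$. The other blocks are bounded independently of $n$.

In the original variables, those other blocks acquire a factor $\eta$ or $\eta^2$. Hence $\nabla f$ is $C$-Lipschitz for large $n$.

Let $\Sigma$ be diagonal, with entries $C$ on the first five columns, $C/r$ on $\mathcal J$, and $C\eta^2R^{-4}$ on $\mathcal T$. For a large enough absolute $C$, the gradient bounds give $\|\nabla f\,\Sigma^{-1/2}\|\le1$ everywhere. This implies Assumption 2, with $\operatorname{tr}\Sigma=C(6+r/R^4)$.

**Step 7: finite dimension and discrete steps.** In the limit system, the conditions

$$|h|<\ell\ \text{ on }[0,t_*],\qquad s(t_*)>47R,\qquad (XX^\top,y)(t_*)\in\mathcal O' \tag{15}$$

hold with a margin that is uniform over $\mathcal K$. Solutions of a smooth ODE depend continuously on parameters and initial values over a finite time interval. So there is $\epsilon_0>0$, independent of $n$, such that (15) holds with a uniform margin for the actual flow of $f_1+f_2$ whenever $\eta\le\epsilon_0$ and $\|M(0)-I_r\|\le\epsilon_0$.

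Fix $n$ so large that Step 6 applies, $\eta\le\epsilon_0$, and $\|M(0)-I_r\|\le\epsilon_0$ with probability at least $0.95$. This fixes the loss. Together with $\mathcal K$, we obtain an event of probability at least $0.9$.

On this event, the initial values lie in a compact set, apart from $a_5$, which plays no role. Gradient descent is Euler's method for the flow, and it converges uniformly on this set over $[0,t_*]$. For all sufficiently small $\alpha$, gradient descent on $f_1+f_2$ therefore satisfies (15), with $t_*$ replaced by the iteration $t_1=\lfloor t_*/\alpha\rfloor$.

**Step 8: the gradient stays large forever.** Along these iterates, $b_5=0$ at all times. Since $q_3\le0$,

$$s_{t+1}=(1+\alpha^2q_3^2)s_t-\alpha q_3\big(\|a_3\|^2+\|b_3\|^2\big)\ge s_t\ge0.$$

We claim that adding $f_3$ changes no iterate. When $s\le46R$, we have $\nabla f_3=0$.

Once $s>46R$, only the pairs $i=1,2,3$ move. Thus $X$ and $y$ are frozen at their values at iteration $t_1$, where $\chi=1$. Since $z=0$ and $W_{54}=0$,

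$$\nabla f_3=\Psi_3\,e_5v^\top,\qquad v=e_4-\eta\,\Phi(X,y),$$

where $\Phi$ is placed in the coordinates $\mathcal T$. We have $B^\top\nabla f_3=0$ because $b_5=0$. Moreover,

$$B_{\mathcal J}Av=y-X\Phi(X,y)=0.$$

The square matrix $B_{\mathcal J}$ is invertible because $XX^\top\succ0$. Hence $Av=0$, and so $\nabla f_3\,A^\top=0$. Both factor gradients of $f_3$ vanish, and the claim follows by induction.

It remains to bound the full gradient. For $t\le t_1$, we have $|h|<\ell$, and therefore

$$\partial_hf+\cos h\;\partial_xf=-1.$$

By Cauchy–Schwarz, $\|\nabla f(W_t)\|^2\ge1/2$. For $t\ge t_1$, we have $\Psi_3=1$, so the $(5,4)$ entry of $\nabla f(W_t)$ equals $1$. ∎
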